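# Universal Bandit Convex Optimization with Unrevealed Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandit convex optimization when the learner is told nothing about the curvature of the losses. We give one algorithm, whose only inputs are the domain and the horizon, that works on every $d$-dimensional convex body against an oblivious adversary. Its regret is simultaneously:

- $\tilde O(d\sqrt T)$ for linear losses, and for smooth and strongly convex losses;
- $\tilde O((dT)^{2/3})$ for smooth losses, and for Lipschitz and strongly convex losses;
- $\tilde O(\min\{\sqrt d\,T^{3/4},d^{3/2}\sqrt T\})$ for all bounded convex losses.

Up to logarithms, these match or improve the best published bounds we know for general domains, which require the class and its parameters as input. The curvature may also change over time. This addresses both open directions of Luo, Zhang and Zhao (2022). The main tool is a procedure that certifies its own regret. On every convex sequence it stays within a prescribed budget until it raises an alarm, and on easy sequences an alarm implies a large negative regret.

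## 1 Introduction

In adversarial bandit convex optimization (BCO), an adversary fixes convex losses $f_1,\dots,f_T$ on a convex body $\mathcal X\subset\mathbb R^d$. In round $t$ the learner picks $x_t\in\mathcal X$ and sees only $f_t(x_t)$. The goal is small regret against the best fixed point.

For arbitrary bounded losses, Bakhtiari et al. (2026) obtain regret $\tilde O(d^{3/2}\sqrt T)$; see also He and Zhang (2026). Smoothness and strong convexity allow polynomially smaller regret, but the algorithms that exploit them must be told the parameters. Luo, Zhang and Zhao (2022) allow each loss its own strong convexity, provided that it is revealed after the round and a common smoothness or Lipschitz constant is known. They ask whether the other parameters can be heterogeneous too, and whether one can adapt when the curvature is never revealed.

The obstacle is that each class calls for a different amount of exploration, and the amount needed for a hard class exceeds the entire regret allowed on an easy one. Corralling (Agarwal et al., 2017) turns a base regret $R$ into $B+R^2/B$ for a chosen $B$. Insisting on $d\sqrt T$ for the easiest class then degrades $d^{3/2}\sqrt T$ to $d^2\sqrt T$. In other bandit problems such penalties are unavoidable (Locatelli and Carpentier, 2018; Marinov and Zimmert, 2021). We show that for the standard curvature classes the penalty is only logarithmic.

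**Table 1.** Regret up to logarithms, with lower-order terms omitted in the middle column. The barrier parameter $\nu$ is $\Theta(d)$ for a general body. One algorithm achieves the whole last column.

| Losses | Previous works (parameters known) | This work (nothing known) |
|---|---|---|
| linear | $d\sqrt T$ (Bubeck et al., 2012) | $d\sqrt T$ |
| $\beta$-smooth, $\sigma$-strongly convex | $d\sqrt{(\nu+\beta/\sigma)T}$ (Hazan and Levy, 2014) | $d\sqrt{\beta T/\sigma}$ |
| $\beta$-smooth | $d\sqrt{\nu T}+((1+\beta)d^2T^2)^{1/3}$ (Luo et al., 2022) | $d\sqrt T+(\beta d^2T^2)^{1/3}$ |
| $L$-Lipschitz, $\sigma$-strongly convex | $((1+L)^2d^2T^2/\sigma)^{1/3}$ (Luo et al., 2022) | $d\sqrt T+(L^2d^2T^2/\sigma)^{1/3}$ |
| $L$-Lipschitz | $\sqrt{(1+L)d}\,T^{3/4}$ (Luo et al., 2022) | $d\sqrt T+\sqrt{Ld}\,T^{3/4}$ |
| arbitrary | $d^{3/2}\sqrt T$ (Bakhtiari et al., 2026) | $\min\{\sqrt d\,T^{3/4},d^{3/2}\sqrt T\}$ |

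Our results are as follows.

- Theorem 5 gives all of Table 1 at once. For constant parameters the first two rows are optimal up to logarithms (Dani et al., 2008; Shamir, 2013). So is the fifth when $d^2\le T\le d^{10/3}$ (Rajaraman and Han, 2026).
- Smoothness, Lipschitz constants and strong convexity may all vary from round to round, and only their local averages matter. The sequence may also move between classes at unknown times. We then pay the sum of the rates of the pieces.

We do not recover every heterogeneous bound that Luo et al. obtain from revealed curvature. Section 3.2 describes the difference.

**Techniques.** Follow-the-Regularized-Leader (FTRL) for strongly convex losses keeps adding quadratic regularizers. We add them and then gradually *remove* them. Once they are all removed, the regret bound no longer involves the comparator. It involves only the spread of the iterates, which the learner observes. A small spread certifies small regret on any convex sequence. A large spread on a strongly convex sequence implies negative regret, which pays for trying other parameters. A tree of trajectories makes this certificate available in every round. Random linear tilts and a monotone barrier cancel the estimation noise.

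**Related work.** With gradient feedback, adaptation to curvature is well understood (Bartlett et al., 2007; van Erven and Koolen, 2016), because no exploration has to be tuned. Several of our ingredients have precedents.

- Restarts justified by negative regret appear in Hazan and Li (2016) and Bubeck et al. (2021). Multi-scale probes are used by Wei and Luo (2021). Zhang (2026) lets the gains of such probes pay for retuning, in order to adapt to an unknown number of switches.
- Lifting to a cone to cancel estimation noise is due to Lee et al. (2020); see also Zimmert and Lattimore (2022). Our barrier is the conic form of the entropic barrier (Bubeck and Eldan, 2015).
- Our loss estimate is a first-order version of the surrogates of Bubeck et al. (2021) and Lattimore and György (2023).
- Our restart schedule is a variant of that of Luby et al. (1993).

## 2 Preliminaries and Problem Setup

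**Problem setup.** The convex body $\mathcal X$ has diameter at most $1$ and centroid $\bar x$. The convex losses $f_t:\mathcal X\to[0,1]$ are fixed in advance. We assume $T\ge2$ and set $f_t=0$ for $t>T$. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t\le T}f_t(x_t)-\inf_{u\in\mathcal X}\sum_{t\le T}f_t(u).$$
At an additive cost of $1$, we fix a comparator $u\in(1-1/T)\mathcal X+\bar x/T$ throughout.

We treat all classes together by allowing additive errors, in the spirit of Devolder et al. (2014).

**Definition 1.** A convex $f$ has *curvature* $(\sigma,\beta,\delta)\in[0,1]\times[0,\infty)^2$ if for all $x,y\in\mathcal X$ and $\lambda\in[0,1]$,
$$(1-\lambda)f(x)+\lambda f(y)-f((1-\lambda)x+\lambda y)\ge\lambda(1-\lambda)\big(\tfrac\sigma2|x-y|^2-\delta\big),\tag{1}$$
$$\tfrac12f(x)+\tfrac12f(y)-f(\tfrac{x+y}2)\le\tfrac\beta8|x-y|^2+\delta.\tag{2}$$

Strong convexity gives (1), and smoothness gives (2), with $\delta=0$. Every convex function satisfies (1) with $\delta=\sigma/2$. Every $L$-Lipschitz function satisfies (2) with $\delta=L^2/(2\beta)$.

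**Definition 2.** Let $0<\sigma\le\beta$. An interval $\mathcal I$ of $n$ rounds is *$(\sigma,\beta,\Delta)$-regular* if its losses have curvatures $(\sigma_t,\beta_t,\delta_t)$ such that:

- $\sum_{t\in\mathcal I}\delta_t\le\Delta$;
- over any $\lceil\sqrt n\rceil$ consecutive rounds of $\mathcal I$, the average of $\sigma_t$ is at least $\sigma$ and the average of $\beta_t$ is at most $\beta$.

With the infimum taken over all such triples, define
$$\Phi_0(\mathcal I)=\min\Big\{\sqrt d\,n^{3/4},\ \inf\big(d\sqrt{\beta n/\sigma}+\Delta\big)\Big\},\qquad\Phi(\mathcal I)=\min\{d^{3/2}\sqrt n,\ \Phi_0(\mathcal I)\}.$$

**Notations.** We write $|x|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\mathbb E_t$ for expectation given the history before round $t$. Let $\iota=\lceil C_0\log(2dT)\rceil$ for a large universal constant $C_0$. The constants denoted by $C$ or hidden in $\lesssim$ are universal and do not depend on $C_0$. We may therefore assume that $\iota$ exceeds each of them.

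We use two existing algorithms.

- *Smooth ONS* (Bakhtiari et al., 2026) has regret $O(d^{3/2}\sqrt n\log^{11/2}(nd/\epsilon))$ over $n$ rounds with probability $1-\epsilon$, on any convex body. For $n\le T^2$ its expected regret is thus at most $\iota^6d^{3/2}\sqrt n$.
- *Exp4-IX* (Neu, 2015), with $A$ arms, $E\ge2$ experts and adaptively chosen losses in $[0,1]$, has regret $O(\sqrt{AN}\log(E/\epsilon))$ over $N$ rounds with probability $1-\epsilon$.

## 3 Bandit Convex Optimization with Unrevealed Curvature

**Review of adaptive regularization.** If FTRL adds $\frac\alpha2|x-v_t|^2$ to its regularizer after the iterate $v_t$, its regret bound contains $\frac\alpha2\sum_t|u-v_t|^2$. Strong convexity cancels this term, but the learner cannot check that it does. Now suppose that later rounds subtract equally many quadratics, centered at the mean of those iterates. All the quadratics then sum to a constant, and $u$ disappears from this part of the bound. Our algorithm is built on this observation.

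### 3.1 Proposed Algorithm and Main Theorem

The basic procedure is a *trial*. It has a budget $B$, a horizon $N\le2T$ that is a power of two, and a slope $\alpha\in(0,1]$. We require
$$\iota^8d\sqrt N\le B\le N.\tag{3}$$
The rounds of a trial are numbered from $1$. For $0\le k\le\log_2N$, set
$$\mu=\frac Bd,\qquad\eta=\frac{\mu}{\iota^{12}N},\qquad W_k=\max\{2^k,B\},\qquad p_k=\frac{W_k}{\iota^8N}.$$

**A tree of trajectories.** For $1\le m\le N/2^k$, the *block* $(k,m)$ of level $k$ consists of the rounds $(m-1)2^k<t\le m2^k$. Its parent and the *heights* $h_t$ of its rounds are as follows.

| $m$ | Parent | $h_t$ |
|---|---|---|
| $1$ | none (a root) | $t$ |
| even | $(k,m-1)$ | $2^k$ |
| odd, $\ge3$ | $(k+1,(m-1)/2)$ | $2^k+m2^k-t$ |

A *lineage* is a block together with its ancestors. These blocks tile an initial interval of rounds, and each level occurs at most twice. The height rises by $1$ per round in the root and afterwards changes by $0$ or $-1$ per round. The lineage of $(0,\tau)$ ends in round $\tau$ at height $1$. We call it the *complete lineage* $\tau$.

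**The update along a lineage.** Let $a_t=B+\alpha h_t$, and let the root be $\{1,\dots,n_0\}$. Given vectors $g_t$, specified in Algorithm 1, define $Q_1(x)=\frac{a_1}2|x-\bar x|^2$ and
$$Q_t(x)=Q_{t-1}(x)+\langle g_{t-1},x-v_{t-1}\rangle+R_t(x),\qquad R_t(x)=\tfrac{a_t-a_{t-1}}2|x-c_t|^2.$$
Here $c_t=v_{t-1}$ for $t\le n_0$, and afterwards $c_t$ is the mean of $v_1,\dots,v_{n_0-1}$. If $n_0=1$, all $R_t$ vanish. The Hessian of $Q_t$ is $a_tI$.

Let $\mathcal P$ be the set of affine functions that are strictly positive on $\mathcal X$. For $y\in\mathcal P$, let
$$F(y)=\log\Big(\frac1{\mathrm{vol}\,\mathcal X}\int_{\mathcal X}y(x)^{-(d+1)}dx\Big).$$
Starting from $Y_0\equiv1$, let $(v_t;y_t,Y_t)$ be the saddle point of
$$L_t(x;y,Y)=Q_t(x)-\mu\big(y(x)+F(y)\big)-\mu\big(Y(x)+F(Y)\big).\tag{4}$$
We minimize over $x\in\mathbb R^d$ and maximize over $y,Y\in\mathcal P$ subject to $Y\ge Y_{t-1}$ on $\mathcal X$. The variable $y$ acts as an ordinary barrier. The monotone variable $Y$ will pay for the estimation noise near the boundary.

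**Exploration.** Let $\mathcal K=\{(sx,s):x\in\mathcal X,\ s\ge0\}$. Identify an affine $y$ with the vector satisfying $\langle y,(x,1)\rangle=y(x)$. Let $\mathsf P_y$ be the probability measure on $\mathcal K$ with density proportional to $e^{-\langle y,\zeta\rangle}$. Let $\pi_t(x,s)=x-sv_t$, and take independent $\zeta\sim\mathsf P_{y_t}$ and $\zeta'\sim\mathsf P_{Y_t}$. Define
$$\Gamma_t=\mathrm{Cov}\big(\pi_t(\zeta+\zeta')\big),\qquad H_t=a_tI+\mu\Gamma_t^{-1},\qquad\Sigma_t=(\eta H_t)^{-1}.$$

We run copies $i=0,\dots,\iota$ of the tree. *Probe* $(i,k)$ executes the level-$k$ blocks of copy $i$. It starts each non-root block from the final state of that block's parent in the same copy. There are at most $\iota^2$ probes, so $q=1-\sum_{i,k}p_k\ge1/2$.

> **Algorithm 1: Trial$(B,N,\alpha)$**
>
> Set $\xi_0=0$ and draw independent $\xi_1,\dots,\xi_\iota\sim\mathcal N(0,\mu\alpha I)$. Start a *master* Exp4-IX whose arms are the probes. It has one expert for each copy and lineage. That expert recommends the probe currently executing its lineage, and a fixed probe once the lineage has ended.
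>
> For $t=1,\dots,N$:
>
> 1. Each probe computes $v_t,\Sigma_t$ and draws its own $z_t\sim\mathcal N(0,I)$. It proposes $v_t+\Sigma_t^{1/2}z_t$, or $v_t$ if that point is outside $\mathcal X$. Let $\ell_t$ be the loss of its proposal.
> 2. The master draws a probe. Let $\ell_t^*$ be that probe's loss.
> 3. Independently, *force* probe $(i,k)$ with probability $p_k$, and no probe with probability $q$. Let $\chi_t$ indicate that a given probe is forced, and $\chi_t^*$ that none is. Play the forced proposal if there is one, and the master's otherwise. Give the master the loss $\chi_t^*\ell_t^*$.
> 4. Each probe $(i,k)$ sets
> $$\hat g_t=\frac{\chi_t\ell_t}{p_k}\Sigma_t^{-1/2}z_t,\qquad\hat b_t=\frac{\chi_t\ell_t}{p_k}(|z_t|^2-d),\qquad g_t=\hat g_t+\frac{\xi_i}{\sqrt t}.$$
> 5. Let $\bar v_t$ be the mean of the iterates of copy $0$ along the complete lineage $t$. Raise an *alarm* and stop if any of the following holds.
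>    - *Bias:* $\sum_{s\le t}\hat b_s>2B$ along the complete lineage $t$ of some copy.
>    - *Spread:* $\alpha\sum_{s\le t}|v_s-\bar v_t|^2>B$ along the complete lineage $t$ of some copy.
>    - *Loss:* $\sum_s(\chi_s\ell_s/p_k-\chi_s^*\ell_s^*/q)>\iota^6B$ for some probe, summed over the rounds $s\le t$ of its current block.

**Guarantees.** The regret of a trial is the sum of $f_t(x_t)-f_t(u)$ over its rounds. The first guarantee holds even when the parameters are badly wrong.

**Lemma 3.** For every sequence of convex losses, there is an event $\mathcal G$ of probability at least $1-T^{-3}$ on which the trial has regret at most $\iota^2B$.

The second says that a well-tuned trial stops early only after a much larger gain.

**Lemma 4.** Let $\mathcal I\subseteq[T]$ be an interval of $n$ rounds, let $N$ be the power of two in $(n,2n]$, and suppose $4\iota^{10}\Phi_0(\mathcal I)\le B\le N$. Then (3) holds, and there is $\alpha\in\{2^0,2^{-1},\dots,2^{-\iota}\}$, determined by the losses in $\mathcal I$, with the following property. On $\mathcal G$, if Trial$(B,N,\alpha)$ starts and ends inside $\mathcal I$, its regret is at most $-\iota^5B$.

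The learner can therefore cycle through all parameters without ever learning which are right.

> **Algorithm 2: Universal BCO**
>
> For cycles $j=1,2,\dots$, let $B$ be the largest power of two dividing $j$.
>
> 1. Run Smooth ONS afresh for $\max\{B,\lfloor B^2/(\iota^{12}d^3)\rfloor\}$ rounds.
> 2. Run Trial$(B,N,\alpha)$ afresh for each power of two $N\le2T$ satisfying (3) and each $\alpha\in\{2^0,\dots,2^{-\iota}\}$.

**Theorem 5.** For every sequence of convex losses and every partition of $[T]$ into intervals $\mathcal I_1,\dots,\mathcal I_m$, Algorithm 2 satisfies
$$\mathrm{Reg}=O\Big(\log^{15}(2dT)\sum_{r=1}^m\Phi(\mathcal I_r)\Big).$$

All proofs are in Appendix A. We have not optimized the logarithms. We treat the saddle points and covariances as exactly computable and make no claim about running time.

### 3.2 Implications of Theorem 5

**Corollary 6 (Homogeneous curvature).** Algorithm 2 satisfies every bound in the last column of Table 1, for all $\beta,L\ge0$ and $\sigma\in(0,1]$.

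**Corollary 7 (Heterogeneous curvature).**

(a) Table 1 remains valid when each loss has its own parameters $\sigma_t\le1$, $\beta_t$ and $L_t$. Here $\sigma$ is the smallest average of $\sigma_t$, and $\beta$ the largest average of $\beta_t$, over $\lceil\sqrt T\rceil$ consecutive rounds. The quantity $L^2$ is the average of $L_t^2$ over all rounds.

(b) If $\sigma_t=t^{-a}$ with $a\in[0,1]$, the regret is $\tilde O(d\sqrt\beta\,T^{(1+a)/2})$ for $\beta$-smooth losses and $\tilde O(d\sqrt T+(dL)^{2/3}T^{(2+a)/3})$ for $L$-Lipschitz losses.

(c) Suppose the losses are $\beta$-smooth and $\sigma$-strongly convex outside $O(1)$ intervals of total length $M$, where they are arbitrary. Then
$$\mathrm{Reg}=\tilde O\big(d\sqrt{\beta T/\sigma}+\min\{\sqrt d\,M^{3/4},d^{3/2}\sqrt M\}\big).$$
If those losses are also $\beta$-smooth, the last term can be replaced by $(\beta d^2M^2)^{1/3}$.

With revealed curvature, Luo et al. (2022) also handle $M$ arbitrarily scattered rounds without strong convexity. They can also use curvature from the first half of the game throughout the second half. Theorem 5 does not recover these guarantees in general. It does match their $d^{3/2}\sqrt T$ rate for such smooth sequences on general bodies, because that is now the worst-case rate.

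## 4 Conclusion

For the standard classes of bandit convex optimization, the known rates do not require knowing the curvature. We leave open whether this remains true against adaptive adversaries, since our random tilts rely on obliviousness. It is also open whether the remaining heterogeneous bounds in Section 3.2 need revealed curvature.

## Appendix A. Omitted Details for Section 3

We condition on the history before a trial and imagine the trial continued to round $N$ regardless of alarms. Along a lineage of a fixed copy, $W_s$ and $p_s$ denote the values at the level occupied in round $s$. Write $S_t(x)=\sum_{s\le t}|v_s-x|^2$.

Each level occurs at most twice. In a level-$k$ block we have $h_s\le2^{k+1}$, and also $h_s\ge2^k$ unless the block is a root. Together with (3), this gives
$$\sum_s\frac1{W_s}\le\iota,\qquad\sum_s\frac1{a_s}\le\frac\iota\alpha,\qquad\frac{a_s}{W_s}\le2\alpha+\frac B{W_s},\tag{5}$$
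$$\frac\eta{p_s}=\frac\mu{\iota^4W_s},\qquad\frac1{p_s}\le\frac{\sqrt N}d\le\frac B{\iota^8d^2},\qquad\sum_s\frac1{p_s}\le\frac{B^2}{\iota^7d^2}.\tag{6}$$

### A.1 Estimator Lemma

**Lemma 8.** Let $r_t=\|u-v_t\|_{\Sigma_t^{-1}}$. If $f_t$ satisfies (1) with $(\sigma_t,\delta_t)$, then
$$\mathbb E_t\big[\ell_t+\langle\hat g_t,u-v_t\rangle-\hat b_t\big]\le f_t(u)-\tfrac{\sigma_t}4|u-v_t|^2+\delta_t+Ce^{-\iota/2}(\sqrt d+r_t).\tag{7}$$
For every convex $f_t$,
$$\mathbb E_t\hat b_t\le2\iota^7d\sqrt N/B+1/N.\tag{8}$$
If $f_t$ satisfies (2) with $(\beta_t,\delta_t)$, then
$$\mathbb E_t\hat b_t\le2\beta_td/(\eta a_t)+\delta_t+1/N.\tag{9}$$

*Proof.* Drop the index $t$, and extend $f$ by the value $f(v)$ outside $\mathcal X$. Let $Z=\Sigma^{1/2}z$, so that $\ell=f(v+Z)$. For $w\in\mathbb R^d$ define
$$\phi(\lambda)=\mathbb Ef\big(v+\Sigma^{1/2}((1-\lambda)z+\lambda w)\big).$$
This integrates a $[0,1]$-valued function against the density of $\mathcal N(\lambda w,(1-\lambda)^2I)$. Put $A=d+\langle z,w\rangle-|z|^2$. The first two $\lambda$-derivatives of the log-density, evaluated at $(1-\lambda)z+\lambda w$, are
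$$\frac A{1-\lambda}\qquad\text{and}\qquad\frac{A+\langle z-w,w-2z\rangle}{(1-\lambda)^2}.$$
Hence $\phi'(0)=\mathbb E[\ell A]$, and $|\phi''|\lesssim d+|w|^2$ on $[-\frac12,\frac12]$.

Let $\mathcal E$ be the event that both $v\pm2Z$ lie in $\mathcal X$. It is invariant under $Z\mapsto-Z$. By Lemma 12(c), it has probability at least $1-e^{-\iota}$.

Take $w=\Sigma^{-1/2}(u-v)$. The left side of (7) is then $\phi(0)+\phi'(0)$. On $\mathcal E$, apply (1) to the points $v+Z$ and $u$. By symmetry, $\mathbb E[1_{\mathcal E}|u-v-Z|^2]\ge\Pr(\mathcal E)|u-v|^2$. So for $0<\lambda\le1/4$,
$$\phi(\lambda)\le(1-\lambda)\phi(0)+\lambda\big(f(u)+\delta-\tfrac\sigma4|u-v|^2\big)+e^{-\iota}.$$
Taylor's theorem with $\lambda=e^{-\iota/2}(d+|w|^2)^{-1/2}$ gives (7).

Now take $w=0$, so that $\mathbb E\hat b=-\phi'(0)$. Convexity along the ray through $Z$, followed by symmetry and midpoint convexity, gives
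$$\phi(-\lambda)-\phi(0)\le\lambda\,\mathbb E\big[1_{\mathcal E}(f(v+2Z)-f(v+Z))\big]+e^{-\iota}\le\lambda D+e^{-\iota},$$
where $D=\mathbb E[1_{\mathcal E}(f(v+2Z)-f(v))]$. The same choice of $\lambda$ yields $\mathbb E\hat b\le D+1/N$.

On $\mathcal E$, convexity and $f\in[0,1]$ bound $f(v+2Z)-f(v)$ by the gauge of $2Z$ with respect to $\mathcal X-v$. So (8) follows from Lemma 12(b). Finally, symmetry and (2) give $D\le2\beta\operatorname{tr}\Sigma+\delta$, and $\operatorname{tr}\Sigma\le d/(\eta a)$. This proves (9). ∎

### A.2 FTRL Lemma

**Lemma 9.** Suppose $\|g_s\|^2_{H_s^{-1}}\le\mu/\iota$ along a lineage. For each round $t$ of the lineage, the following holds with $x=u$:
$$\sum_{s\le t}\langle g_s,v_s-u\rangle\le C\iota B-\frac\mu2Y_t(u)+\sum_{s\le t}\|g_s\|^2_{H_s^{-1}}+\alpha S_t(x).\tag{10}$$
If $t$ is the last round of a complete lineage, (10) holds for every $x\in\mathbb R^d$. Moreover,
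$$\sqrt{a_s}\,|v_{s+1}-v_s|\lesssim\|g_s\|_{H_s^{-1}}+B^{-1/2}.\tag{11}$$

*Proof.* Let $P_s$ be the saddle value of (4), and let
$$G_s(x)=\sup\{L_s(x;y,Y):y\in\mathcal P,\ Y\ge Y_s\}.$$
Then $G_s(v_s)=P_s$. We first show that for all $x$,
$$G_s(x)+\langle g_s,x-v_s\rangle\ge P_s+\tfrac{a_s}4|x-v_s|^2-\|g_s\|^2_{H_s^{-1}}.\tag{12}$$

Let $\theta=\mu\Gamma_s^{-1}H_s^{-1}g_s$. Then $g_s-\theta=a_sH_s^{-1}g_s$, and so
$$|g_s-\theta|^2/a_s+\|\theta\|^2_{\Gamma_s}/\mu=\|g_s\|^2_{H_s^{-1}}.$$
Put $y'=y_s+\langle\theta,\cdot-v_s\rangle/\mu$. For $\zeta\sim\mathsf P_{y_s}$, the variable $U=-\langle\theta,\pi_s\zeta\rangle/\mu$ is log-concave, and it is centered by (17) in Appendix B. Its variance is at most $\|\theta\|^2_{\Gamma_s}/\mu^2\le1/\iota$.

The standard moment bound $\mathbb E|U|^j\le(Cj)^j(\mathbb EU^2)^{j/2}$ for log-concave variables now gives $\log\mathbb Ee^U\le\mathbb EU^2$. By (16), $y'\in\mathcal P$ and $F(y')-F(y_s)\le\|\theta\|^2_{\Gamma_s}/\mu^2$.

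Since $L_s(x;y_s,Y_s)=P_s+\frac{a_s}2|x-v_s|^2$, we obtain
$$L_s(x;y',Y_s)+\langle g_s,x-v_s\rangle\ge P_s+\tfrac{a_s}2|x-v_s|^2+\langle g_s-\theta,x-v_s\rangle-\|\theta\|^2_{\Gamma_s}/\mu.$$
Young's inequality gives (12).

The point $v_{s+1}$ minimizes $G_s+\langle g_s,\cdot-v_s\rangle+R_{s+1}$, and the minimum is $P_{s+1}$. Therefore
$$R_{s+1}(v_{s+1})+\tfrac{a_s}4|v_{s+1}-v_s|^2-\|g_s\|^2_{H_s^{-1}}\le P_{s+1}-P_s\le R_{s+1}(v_s).$$
Since $R_{s+1}$ is $1$-Lipschitz on $\mathcal X$ and $a_s\ge B$, this proves (11).

Sum the left inequality over $s<t$, and apply (12) with $s=t$ and $x=u$. Choosing $y=Y=1$ shows $P_1\ge-2\mu$. Lemma 12(d) shows $G_t(u)\le Q_t(u)-\frac\mu2Y_t(u)+C\iota B$. Also $Q_1(u)\le B$. Together these give (10), with $\alpha S_t(x)$ replaced by
$$\sum_{s=2}^t\big(R_s(u)-R_s(v_s)\big).$$

It remains to bound this sum with a general point $x$ in place of $u$. A round in which the height rises contributes at most $\frac\alpha2|x-v_{s-1}|^2$. Let $c$ be the mean of $v_1,\dots,v_{n_0-1}$. A round in which the height falls contributes
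$$\tfrac\alpha2\big(|v_s-c|^2-|x-c|^2\big)\le\alpha|v_s-x|^2+\tfrac\alpha2|x-c|^2.$$
There are at most $n_0-1$ such rounds, and $(n_0-1)|x-c|^2\le\sum_{s<n_0}|x-v_s|^2$. So the sum is at most $\alpha S_t(x)$.

A complete lineage has exactly $n_0-1$ falling rounds. In that case
$$\sum_sR_s(x)=\frac\alpha2\Big(\sum_{s<n_0}|x-v_s|^2-(n_0-1)|x-c|^2\Big),$$
which does not depend on $x$. So $u$ may be replaced by any point. ∎

### A.3 The Good Event

**Lemma 10.** With probability at least $1-T^{-3}$, the following hold for all copies, lineages and rounds. We call this event $\mathcal G$.

1. $|z_t|^2\lesssim\iota d$ and $|\xi_i|^2\lesssim\iota\alpha B$.
2. For each $t$, some $i$ satisfies $\langle\xi_i,u-\bar v_t\rangle\le-\sqrt{\mu\alpha}\,|u-\bar v_t|$.
3. Each of $|\sum_{s\le t}(\ell_s-\mathbb E_s\ell_s)|$, $|\sum_{s\le t}(\hat b_s-\mathbb E_s\hat b_s)|$ and $\sum_{s\le t}\|\hat g_s\|^2_{H_s^{-1}}$ is at most $B$. Over any set of at most $2\sqrt N$ consecutive rounds, $\sum_s\chi_s/p_s\lesssim\iota\sqrt N$.
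4. $\sum_{s\le t}\langle\hat g_s-\mathbb E_s\hat g_s,u-v_s\rangle\le\sqrt{\mu\alpha S_t(u)}+\frac\mu4Y_t(u)+C\iota B$.
5. $\sum_{s\le t}(\ell_s^*-\ell_s)\le B$.
6. Each statistic in the loss test is within $B$ of $\sum_s(\ell_s-\ell_s^*)$ over the same rounds. Also, writing $\ell_s^{i,k}$ for the loss of probe $(i,k)$,
$$\sum_{s\le t}(f_s(x_s)-\ell_s^*)\le B+\sum_{i,k}p_k\sum_{s\le t}(\ell_s^{i,k}-\ell_s^*).$$

*Proof.* We take a union bound over $\mathrm{poly}(\iota,T)$ events, each failing with probability $e^{-\Omega(\iota)}$.

Item 1 is a Gaussian tail bound.

For item 2, the losses are oblivious and the forcing probabilities are fixed. So copy $0$, and hence $\bar v_t$, is independent of $\xi_1,\dots,\xi_\iota$. Given $\bar v_t$, each $\xi_i$ succeeds independently with probability at least $0.15$.

Item 3 follows from Lemma 13 and (6). The variables $\ell_s$, $\ell_s(|z_s|^2-d)$ and $1$ have subexponential norms $O(1)$, $O(\sqrt d)$ and $O(1)$. For the squared norms we use
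$$\|\hat g_s\|^2_{H_s^{-1}}\le\frac{\chi_s}{p_s}\cdot\frac{\eta|z_s|^2}{p_s}.\tag{13}$$
The last factor has mean $B/(\iota^4W_s)$ and subexponential norm $O(1)$. By (5), these means sum to at most $B/\iota^3$.

For item 4, the variable $\ell_s\langle\Sigma_s^{-1/2}z_s,u-v_s\rangle$ has subexponential norm $O(r_s)$. By Lemma 12(a) and (6),
$$\frac{r_s^2}{p_s}\le\frac\mu{\iota^4W_s}\Big(a_s|u-v_s|^2+\mu Y_s(u)^2\Big).\tag{14}$$
Split the rounds according to which term in the parentheses is larger. This split is predictable.

- Where the first term is larger, (5) and (6) give $\sum_sr_s^2/p_s\lesssim(\mu\alpha S_t(u)+\iota\mu B)/\iota^4$ and $r_s/p_s\lesssim B$. By Lemma 13, these rounds contribute at most $\sqrt{\mu\alpha S_t(u)}+C\iota B$.
- In the other rounds, divide the increment by $Y_s(u)$. Then $\sum_sr_s^2/(p_sY_s(u)^2)\lesssim\mu^2/\iota^3$ and $r_s/(p_sY_s(u))\lesssim\mu/\iota^2$. By Lemma 13, all partial sums of the divided increments are $O(\mu/\iota)$ in absolute value. Since $Y_s(u)$ is nondecreasing, summation by parts bounds the original sum by $O(\mu Y_t(u)/\iota)\le\mu Y_t(u)/4$.

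For item 5, the master faces the loss vectors $(\chi_s^*\ell_s^{i,k})_{i,k}$, which do not depend on its current draw. Apply its guarantee with the losses set to zero after round $t$. This gives $\sum_{s\le t}\chi_s^*(\ell_s^*-\ell_s)\lesssim\iota^2\sqrt N$. By Azuma's inequality, we may replace $\chi_s^*$ by $q\ge1/2$ at a cost of $O(\sqrt{\iota N})$.

The first part of item 6 follows from Lemma 13, (6) and Azuma's inequality. The second is Azuma's inequality applied to $f_s(x_s)-\ell_s^*=\sum_{i,k}\chi_s^{i,k}(\ell_s^{i,k}-\ell_s^*)$. ∎

**Lemma 11.** On $\mathcal G$, the following hold.

(a) For every $t$ up to and including the last round of the trial, $\sum_{s\le t}f_s(x_s)\le\sum_{s\le t}\ell_s^*+3B$.

(b) Suppose $f_s$ satisfies (1) with $(\sigma_s,\delta_s)$ for $s\le t$. Along any lineage of copy $i$, with $x$ as in Lemma 9,
$$\begin{aligned}\sum_{s\le t}(\ell_s-f_s(u))\le{}&C\iota B+\sum_{s\le t}\hat b_s+\alpha S_t(x)+\sqrt{\mu\alpha S_t(u)}\\&+\sum_{s\le t}\frac{\langle\xi_i,u-v_s\rangle}{\sqrt s}-\sum_{s\le t}\Big(\frac{\sigma_s}4|u-v_s|^2-\delta_s\Big).\end{aligned}$$

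*Proof.* (a) The loss test did not fire before round $t$. So by item 6, the sum of $\ell_s-\ell_s^*$ over the rounds $s\le t$ of any block is at most $2\iota^6B$.

A probe with $2^k\ge B$ has $N/2^k$ blocks, and $p_kN/2^k=\iota^{-8}$. It therefore contributes at most $2B/\iota^2$ to the last sum in item 6. Any other probe contributes at most $p_kN=B/\iota^8$. There are at most $\iota^2$ probes.

(b) By (6), (13) and item 1, we have $\|\hat g_s\|^2_{H_s^{-1}}\lesssim\mu/\iota^2$ and $\|\xi_i/\sqrt s\|^2_{H_s^{-1}}\lesssim\iota/s$. Since $\mu\ge\iota^8$, Lemma 9 applies. Item 3 gives $\sum_s\|g_s\|^2_{H_s^{-1}}\lesssim B$.

Sum (7) over $s\le t$, remove the conditional expectations using items 3 and 4, and apply (10). By (14), $r_s\lesssim\mu Y_t(u)$, so the error terms of (7) total at most $\mu Y_t(u)/4$. The negative term in (10) cancels both these errors and the term $\mu Y_t(u)/4$ from item 4. ∎

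### A.4 Proof of Lemma 3

Let $t+1$ be the last round of the trial. The case $t=0$ is trivial. Otherwise no test fired in round $t$.

Choose $i$ as in item 2 of Lemma 10, and follow the complete lineage $t$ of copy $i$. The tests give $\sum_s\hat b_s\le2B$ and $\alpha S_t(\bar v_t)\le B$. By the triangle inequality,
$$\sqrt{\mu\alpha S_t(u)}\le\sqrt{\mu\alpha t}\,|u-\bar v_t|+B.$$
By $\sum_{s\le t}s^{-1/2}\ge\sqrt t$ and Cauchy–Schwarz,
$$\sum_{s\le t}\frac{\langle\xi_i,u-v_s\rangle}{\sqrt s}\le-\sqrt{\mu\alpha t}\,|u-\bar v_t|+|\xi_i|\sqrt{\iota S_t(\bar v_t)}\le-\sqrt{\mu\alpha t}\,|u-\bar v_t|+C\iota B.$$
The two terms that involve $u$ cancel.

Lemma 11(b), with $x=\bar v_t$ and $\sigma_s=\delta_s=0$, now gives $\sum_{s\le t}(\ell_s-f_s(u))\lesssim\iota B$. By Lemma 11(a) and item 5, the trial has regret at most $C\iota B+4B+1\le\iota^2B$. ∎

### A.5 Proof of Lemma 4

**Choice of parameters.** There are two cases.

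*Case 1: $\Phi_0(\mathcal I)$ equals the infimum in Definition 2.* Take a triple whose value is at most $2\Phi_0(\mathcal I)$. If $\sigma<1/T$, replace $\sigma$ and all $\sigma_s$ by $1/T$, add $1/(2T)$ to each $\delta_s$, and replace $\beta$ by $\max\{\beta,1/T\}$. This raises the value by at most $1/2$. So we may assume
$$\sigma\ge1/T,\qquad B\ge\iota^{10}\big(d\sqrt{\beta n/\sigma}+\Delta\big).$$

*Case 2: $\Phi_0(\mathcal I)=\sqrt d\,n^{3/4}$.* We use only (1), with $\sigma_s=\sigma=1/T$ and $\delta_s=1/(2T)$. The assumption $B\le N$ forces $n\ge d^2$.

In both cases $B\ge\iota^{10}d\sqrt n$, so (3) holds, and $\sum_{s\in\mathcal I}\delta_s\le B$. Choose $\alpha$ in the grid with $\iota^6\alpha\le\sigma<2\iota^6\alpha$.

Since $N>n$, a trial that starts and ends inside $\mathcal I$ ends with an alarm, say in round $\tau$. Consider a prefix $\{1,\dots,t\}$ of any lineage of any copy, with $t\le\tau$. Cut it into windows of $\omega=\lceil\sqrt n\rceil$ rounds and a shorter remainder. Since $\omega\le B$, the value $a_s$ varies by a factor of at most $2$ within a window.

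**Bias.** In Case 1, each window has $\sum_s\beta_s\le\beta\omega$. The same holds for the remainder, which lies inside some $\omega$ consecutive rounds of $\mathcal I$. So (5) gives $\sum_{s\le t}\beta_s/a_s\lesssim\iota\beta/\alpha$. By (9),
$$\sum_{s\le t}\mathbb E_s\hat b_s\le C\,\frac{\iota^{19}d^2n\beta}{\sigma B}+\Delta+1\le B.$$
In Case 2, (8) gives $\sum_{s\le t}\mathbb E_s\hat b_s\le2\iota^7dN^{3/2}/B+1\le B$.

By item 3 of Lemma 10, $\sum_{s\le t}\hat b_s\le2B$ in both cases. In particular, the bias test does not fire.

**Curvature.** Sum (11) over a window, using (13) and items 1 and 3. For $s,s'$ in the same window,
$$\sqrt{a_s}\,|v_s-v_{s'}|\lesssim\sqrt{\eta\iota d}\cdot\iota\sqrt N+\sqrt{\iota\omega}+\frac\omega{\sqrt B}\lesssim\sqrt{B/\iota^9}.$$
Let $D$ be the minimum of $|u-v_s|^2$ over the window. The window contributes at least $\sigma\omega D$ to $\sum_s\sigma_s|u-v_s|^2$. Each of its rounds satisfies $|u-v_s|^2\le2D+CB/(\iota^9a_s)$.

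Sum over the windows using (5), and note that the remainder costs at most $\sigma\omega\le B$. This gives
$$\sum_{s\le t}\sigma_s|u-v_s|^2\ge\tfrac\sigma2S_t(u)-CB.$$

Now apply Lemma 11(b) with $x=u$. The tilt term is at most $|\xi_i|\sqrt{\iota S_t(u)}\lesssim\iota(B+\alpha S_t(u))$, and $\sqrt{\mu\alpha S_t(u)}\le B+\alpha S_t(u)$. Since $\sigma\ge\iota^6\alpha$, we get
$$\sum_{s\le t}(\ell_s-f_s(u))\le C\iota B-\tfrac1{16}\iota^6\alpha S_t(u).\tag{15}$$

**If the spread test fires.** Let $S^i$ denote $S_\tau$ along the complete lineage $\tau$ of copy $i$. Jensen's inequality gives $\tau|u-\bar v_\tau|^2\le S^0(u)$. Hence the copy $i$ that triggered the alarm satisfies
$$\sqrt{B/\alpha}<\sqrt{S^i(\bar v_\tau)}\le\sqrt{S^i(u)}+\sqrt{S^0(u)}.$$
So some copy has $\alpha S_\tau(u)\ge B/4$. By (15), item 5 and Lemma 11(a), the trial has regret at most $C\iota B-\iota^6B/64\le-\iota^5B$.

**If the loss test fires.** Follow the lineage of the block that triggered it. Before that block, item 5 gives $\sum_s(\ell_s^*-\ell_s)\le B$. Inside the block, item 6 gives $\sum_s(\ell_s^*-\ell_s)\le B-\iota^6B$. By (15) and Lemma 11(a), the trial has regret at most $C\iota B-\iota^6B\le-\iota^5B$. ∎

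### A.6 Proof of Theorem 5

Let $J\le T$ be the number of cycles started, and let $B_j$ be their budgets. Each budget value $b$ occurs at most $J/b$ times, so $\sum_{j\le J}B_j\le\iota J$.

Given the past, the run of Smooth ONS in cycle $j$ has expected regret at most $B_j$. Charge that run $B_j$, and charge each trial its actual regret. The expected regret against $u$ is at most the expected total charge.

There are at most $T$ trials, so all their good events hold with probability at least $1-T^{-2}$. The total charge never exceeds $T+\iota T$, so failures contribute $O(\iota)$. Assume from now on that all good events hold.

A cycle has at most $\iota^2/2$ trials. By Lemma 3, its charge is at most $\iota^4B_j$.

For an interval $\mathcal I_r$ of $n$ rounds, let $b_r$ be the least power of two that is at least $4\iota^{10}\Phi(\mathcal I_r)$. Consider a completed cycle inside $\mathcal I_r$ with budget $B\ge b_r$. Its run of Smooth ONS lasts at most $n$ rounds. This implies $B\le n$, and it rules out $\Phi(\mathcal I_r)=d^{3/2}\sqrt n$. So $\Phi(\mathcal I_r)=\Phi_0(\mathcal I_r)$, and Lemma 4 applies to one of the cycle's trials. The charge of this cycle is therefore at most $\iota^4B-\iota^5b_r$.

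Let $J_r$ be the number of completed cycles inside $\mathcal I_r$. Their indices are consecutive, so at least $J_r/b_r-1$ of them have budget at least $b_r$. Every cycle not counted by some $J_r$ crosses a boundary of the partition or is the last one. Hence $J\le\sum_r(J_r+1)$, and the total charge is at most
$$\iota^5J-\iota^5\sum_r(J_r-b_r)\le\iota^5\sum_r(b_r+1)\lesssim\iota^{15}\sum_r\Phi(\mathcal I_r).\qquad∎$$

### A.7 Proofs for Implications of Theorem 5

*Proof of Corollaries 6 and 7(a).* Use the partition with one interval. The second and last rows of Table 1 are immediate from Definition 2.

For any other row, let $R\ge d\sqrt T$ be the claimed bound. We may assume $R\le T$. If the losses are not strongly convex, use $\sigma_t=\sigma=R/T$, which adds $R/2$ to $\Delta$. Set $\beta'=\sigma R^2/(d^2T)\ge\sigma$, so that $d\sqrt{\beta'T/\sigma}=R$.

For linear and smooth losses, $\beta'=R^3/(d^2T^2)\ge\beta$, so (2) adds nothing to $\Delta$. For Lipschitz losses, take $\beta_t=\beta'$. This adds
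$$\sum_t\frac{L_t^2}{2\beta'}=\frac{L^2d^2T^2}{2\sigma R^2}\le R$$
to $\Delta$. In every case $\Phi([T])\lesssim R$. ∎

*Proof of Corollary 7(b) and (c).* For (b), apply Corollary 6 with $\sigma=T^{-a}$. For (c), partition at the endpoints of the exceptional intervals, and bound $\Phi$ on each piece as above. ∎

## Appendix B. Barrier Properties

Integrating along rays gives, for $y\in\mathcal P$,
$$\int_{\mathcal K}e^{-\langle y,\zeta\rangle}d\zeta=d!\,\mathrm{vol}(\mathcal X)\,e^{F(y)}.\tag{16}$$
Hence $F$ is smooth and strictly convex on $\mathcal P$, and $-\nabla F(y)$ is the mean of $\mathsf P_y$.

The integral is infinite for $y\notin\mathcal P$. This is clear if $y$ is negative somewhere on $\mathcal X$. If $y\ge0$ vanishes at $x_0\in\mathcal X$, it follows from $\int_{\mathcal X}|x-x_0|^{-(d+1)}dx=\infty$. By Fatou's lemma, $F$ tends to infinity at the boundary of $\mathcal P$.

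We use the following result of Bizeul and Klartag (2025, Theorem 1.5 and Corollary 1.6). A *gauge* is a nonnegative, convex, positively homogeneous function. If $U$ is a centered log-concave vector in $\mathbb R^d$ with covariance $\Gamma\succ0$, and $z\sim\mathcal N(0,I)$, then every gauge $\gamma$ satisfies
$$\mathbb E\gamma(\Gamma^{1/2}z)\le C\log(2d)\,\mathbb E\gamma(U).$$

**Lemma 12.** The saddle point of (4) exists, and $v_t$ lies in the interior of $\mathcal X$. Let $Z\sim\mathcal N(0,\Sigma_t)$, and let $\gamma$ be the gauge of $\mathcal X-v_t$. Then:

(a) $\|u-v_t\|_{\Gamma_t^{-1}}\le Y_t(u)$.

(b) $\mathbb E\gamma(Z)\le\iota^7d\sqrt N/B\le1/\iota$.

(c) Both $v_t\pm2Z$ lie in $\mathcal X$ with probability at least $1-e^{-\iota}$.

(d) For all $y\in\mathcal P$, we have $y(u)+F(y)\ge\frac12y(u)-(d+1)\log(2(d+1)T)$.

*Proof.* Jensen's inequality gives $F(y)\ge-(d+1)\log y(\bar x)$. By the choice of $u$, we have $y(\bar x)\le Ty(u)$. Now (d) follows from $\log s\le s$ with $s=y(u)/(2(d+1))$.

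The same lower bound shows that $y(\bar x)+F(y)$ is bounded below and tends to infinity as $y\to\infty$ in $\mathcal P$. It also tends to infinity at the boundary of $\mathcal P$. The concave function $\min_xL_t(x;y,Y)$ is at most $L_t(\bar x;y,Y)$, so it attains its constrained maximum at some $(y_t,Y_t)$.

Let $v_t$ be the corresponding unique minimizer in $x$. By the envelope theorem, $(y_t,Y_t)$ also satisfies the first-order conditions for maximizing the concave function $L_t(v_t;\cdot,\cdot)$. So this is a saddle point. The conditions imply
$$\mathbb E\zeta=(v_t,1),\qquad\zeta_0:=(v_t,1)-\mathbb E\zeta'\in\mathcal K.\tag{17}$$
The first identity shows that $v_t$ is an interior point.

(a) Every line parallel to $(u,1)$ that meets $\mathcal K$ meets it in a half-line. Conditioned on such a line, $\zeta'$ is its endpoint plus $s\,(u,1)$, where $s$ is exponential with rate $Y_t(u)$. By the law of total covariance,
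$$\Gamma_t\succeq(u-v_t)(u-v_t)^\top/Y_t(u)^2,$$
which gives (a).

(b) The vector $\zeta+\zeta'+\zeta_0$ is log-concave, lies in $\mathcal K$, and has mean $2(v_t,1)$. Its image $U$ under $\pi_t$ is therefore centered and log-concave, with covariance $\Gamma_t$. Since $\gamma(\pi_t(sx,s))\le s$ for $x\in\mathcal X$, we have $\mathbb E\gamma(U)\le2$.

Also $\Sigma_t\preceq\Gamma_t/(\eta\mu)$. Jensen's inequality and the Bizeul–Klartag bound now give
$$\mathbb E\gamma(Z)\le\frac{2C\log(2d)}{\sqrt{\eta\mu}}=\frac{2C\log(2d)\,\iota^6d\sqrt N}B\le\frac{\iota^7d\sqrt N}B.$$

(c) The map $z\mapsto\gamma(\Sigma_t^{1/2}z)$ is a nonnegative supremum of linear functions $\langle\theta,z\rangle$. Each such $\theta$ satisfies
$$|\theta|/\sqrt{2\pi}=\mathbb E\langle\theta,z\rangle_+\le\mathbb E\gamma(Z)\le1/\iota.$$
So the map is $O(1/\iota)$-Lipschitz. Gaussian concentration gives $\Pr(\gamma(Z)>1/2)\le e^{-\Omega(\iota^2)}$, and the same holds for $-Z$. ∎

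## Appendix C. Additional Lemmas

**Lemma 13.** Let $(\chi_s,U_s)_{s\le N}$ be adapted. Suppose that, given the past, $\chi_s$ is Bernoulli$(p_s)$ and independent of $U_s$, and $U_s$ has subexponential norm at most $\kappa_s$. Suppose that $\kappa_s$ is predictable and $\kappa_s/p_s\le b$ for a constant $b$. Then with probability at least $1-4\iota e^{-\iota}$, for all $t\le N$,
$$\Big|\sum_{s\le t}\Big(\frac{\chi_sU_s}{p_s}-\mathbb E_sU_s\Big)\Big|\lesssim\sqrt{\iota\sum_{s\le t}\kappa_s^2/p_s}+\iota b.$$

*Proof.* Let $D_s$ be the summand and $V_t=\sum_{s\le t}\kappa_s^2/p_s$. For $j\ge2$,
$$\mathbb E_s|D_s|^j\le j!\,C^j(\kappa_s^2/p_s)\,b^{j-2}.$$
So $\mathbb E_se^{\lambda D_s}\le e^{C\lambda^2\kappa_s^2/p_s}$ whenever $|\lambda|\le c/b$, for a universal $c>0$.

Apply Ville's inequality with $\lambda=\pm2^{-j}c/b$ for $0\le j\le\iota$. With the stated probability, $|\sum_{s\le t}D_s|\le C|\lambda|V_t+\iota/|\lambda|$ for all these $\lambda$ and all $t$. Since $V_t\le Nb^2$, the grid contains a value within a factor of $2$ of $\min\{c/b,\sqrt{\iota/V_t}\}$. Choosing it gives the claim. ∎
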